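\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{booktabs}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pu}{p_u}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\rmse}{\mathrm{rmse}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sign}{\mathrm{sign}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Exponential convergence to zero variance in self-normalized importance sampling via residual draws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Self-normalized importance sampling can approach zero variance once it is
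given the right sampling densities. This paper determines how many draws it
takes to do as well as the best choice from a family of such densities.
The method draws points in proportion to the absolute residual of an estimating
equation. For any Lipschitz family with $D$ parameters, $n$ draws give root
mean squared error $(1+\epsilon)\rho/\sqrt n+O(e^{-cn/D})$. Here $\rho$ is an
$L^1$ approximation error, no larger than the best asymptotic standard
deviation that existing zero variance strategies get from independent samples
of that family. The family may be nonlinear and misspecified. We need no
normalizing constant, no good initial proposal and no finite variance.
The leading constant and the order of the exponent are minimax optimal among all
methods that draw from unnormalized densities. Methods that draw only from
chosen proposals or from reweighted versions of the target can be held to
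error of order $1/n$ even when $\rho=0$. One consequence is a single procedure
whose mean squared error is $o(1/n)$ for every target and every integrable integrand.
Cost is counted in draws throughout.
\end{abstract}

\section{Introduction}

Self-normalized importance sampling (SNIS) estimates $\mu_0=\e_p(f(\bsx))$
when the density $p$ is available only through an unnormalized version $\pu$.
No choice of sampler brings its asymptotic variance below
$(\e_p|f(\bsx)-\mu_0|)^2$ \citep{hest:1988}.
\cite{owen:2025} removes that floor with an estimating equation method, EE-SNIS.
It uses two samplers $q_\pm$, and its asymptotic variance becomes arbitrarily
small when they are close enough to being proportional to $(f-\mu_0)_\pm p$.

Those samplers still have to be found. Owen points to two obstacles. The
available family may not contain them, and searching the family has a cost.
He leaves open the design of an adaptive method, and the question of whether
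the new strategy or the older ones would adapt better.
Existing theory for adaptive importance sampling does not settle this.
Central limit theorems say little about the actual error when the limiting variance
is at or near zero. Results on exponential convergence rely on a correct linear model.

This paper gives an adaptive method for an arbitrary family, along with
matching lower bounds. The main change is in what we sample. A pair $q_\pm$
supplies an approximation $h=a(q_+-q_-)$ to the estimating function $(f-t)\pu$
at a trial value $t$. We draw from the density proportional to the
absolute residual $|(f-t)\pu-h|$. The sign of the residual at that point tells us which
way to move $t$. The same point gives a bounded score to every competitor of $h$.
Neither quantity involves a normalizing constant, and neither becomes less informative
as the residual shrinks.

Let $\rho$ be the $L^1$ distance from $(f-\mu_0)p$ to the set of available
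functions $h$. We show that the number of draws spent on adaptation need only be
logarithmic in the size of that set and in the required precision.
For a Lipschitz family with $D$ parameters, a total of $n$ draws gives
\begin{align}\label{eq:headline}
\sqrt{\e\bigl((\hat\mu-\mu_0)^2\bigr)}\le(1+\epsilon)\frac{\rho}{\sqrt n}+O(e^{-cn/D}),
\end{align}
where $c>0$ depends only on $\epsilon$. This is a finite sample bound on the actual error.
It does not depend on the dimension of $\bsx$ and it needs only a first moment of $f$.
The number $\rho^2$ is at most the asymptotic variance of EE-SNIS with the best
pair in the family, and the same comparison holds for the older strategies.
When the family contains a zero variance solution, the error decays exponentially.
It continues to do so if every draw has a small fixed error in total variation.

We count one draw from an unnormalized density as one unit of cost. This is
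the idealization of Markov chain Monte Carlo used by \cite{chen:shao:1997} and
\cite{gued:etal:2024} to study the optimal self-normalized sampler. A residual draw
can be much more expensive than a draw from a convenient proposal, and our results are not
bounds on running time. We show that some such change is unavoidable:
\eqref{eq:headline} is false for the customary kinds of draw.

Section~\ref{sec:notation} defines the families and the draws.
Section~\ref{sec:properties} constructs $\hat\mu$ and proves the main result,
Theorem~\ref{thm:main}. Section~\ref{sec:lower} shows that both terms
in~\eqref{eq:headline} are necessary, and that customary draws cannot attain it.
Section~\ref{sec:references} compares the method to earlier ones and credits
the ideas that it borrows. Section~\ref{sec:conclusions} concludes.

\section{Notation}\label{sec:notation}

A problem is a pair of real measurable functions $\pu\ge0$ and $f$ on $\real^d$,
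with $c_p=\int\pu(\bsx)\rd\bsx\in(0,\infty)$ and $\e_p|f(\bsx)|<\infty$ for $p=\pu/c_p$.
We write
$$
\mu_0=\e_p(f(\bsx)),\qquad g=(f-\mu_0)p,\qquad
\rmse(\hat\mu)=\sqrt{\e\bigl((\hat\mu-\mu_0)^2\bigr)}.
$$
The norm $\|\cdot\|$ is always that of $L^1(\real^d)$.
The letter $C$ denotes an absolute constant whose value may change between appearances.

\subsection{Menus}

A \emph{menu} is a nonempty set $\ch$ of known integrable functions, each with
integral zero. Its approximation error is
$$
\rho=\rho(\ch)=\inf_{h\in\ch}\|g-h\|.
$$
The main example consists of combinations $\sum_{j=1}^Ja_jq_j$ of normalized
densities from some family, with $\sum_ja_j=0$.

To see why $\rho$ is a demanding benchmark, consider an estimate based on
independent samples $\bsx_{ij}\sim q_j$ of sizes $n_j$ that sum to $n$. Suppose that the
linear approximation to its error is
$\sum_jn_j^{-1}\sum_iu_j(\bsx_{ij})/q_j(\bsx_{ij})$, where $\sum_ju_j=g$ and
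$q_j>0$ wherever $u_j\ne0$.
For SNIS, $u_1=g$. For EE-SNIS the $u_j$ are $g_+$ and $-g_-$.
For the two sample ratio estimates of \cite{lamb:etal:2018} and \cite{goli:etal:2019}
they are $fp$ and $-\mu_0p$. For the TABI estimate of \cite{rain:etal:2020} they
are $f_+p$, $-f_-p$ and $-\mu_0p$.

Let $a_j=\int u_j\rd\bsx$ and $\sigma_j^2=\int(u_j-a_jq_j)^2/q_j\rd\bsx$.
Then $\sum_ja_j=0$, and two uses of Cauchy--Schwarz show that the asymptotic variance satisfies
\begin{align}\label{eq:benchmark}
n\sum_j\frac{\sigma_j^2}{n_j}\ge\Bigl(\sum_j\sigma_j\Bigr)^2
\ge\Bigl(\sum_j\|u_j-a_jq_j\|\Bigr)^2\ge\Bigl\|g-\sum_ja_jq_j\Bigr\|^2.
\end{align}
This is at least $\rho^2$ whenever the menu contains $\sum_ja_jq_j$.
An error of $\rho/\sqrt n$ therefore matches or beats all of these methods at their best
samplers and best sample allocations.

\subsection{Draws}

To make a \emph{draw}, a procedure uses its past observations to choose a
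nonnegative measurable function $\Phi$. This defines
$\phi(\bsx)=\Phi(\bsx,\pu(\bsx),f(\bsx))$. The procedure receives a point $\bsx$ with
density proportional to $\phi$, together with $\pu(\bsx)$ and $f(\bsx)$. It
does not receive $\int\phi\rd\bsx$. If that integral is zero or infinite, it is told
only that the draw failed. Calculations that involve only the menu, such as
the distances $\|h-h'\|$, are not charged.

A draw is \emph{$\tau$-accurate} if its conditional distribution given the past is
within total variation distance $\tau$ of the requested one. For example, if
$\phi/\int\phi\rd\bsx\le Wq$ for a density $q$ that we can sample and evaluate, then
$\lceil W\log(1/\tau)\rceil$ steps of the independence Metropolis sampler give
a $\tau$-accurate draw \citep{meng:twee:1996}. The value of $W$ depends on the shape of
$\phi$ and not on its size. Draws are exact unless we say otherwise.

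\subsection{Residual draws}

For $t\in\real$ let $g_t=(f-t)\pu$. Then
\begin{align}\label{eq:fieller}
\int g_t\rd\bsx=c_p(\mu_0-t)\quad\text{and}\quad\|g_t-g_{t'}\|=c_p|t-t'|.
\end{align}
The first identity gives the estimating equation of \cite{owen:2025}.
Fix any everywhere positive density $q_0$ and a small $\kappa>0$.
For $h$ with integral zero, a \emph{residual draw at $(t,h)$} uses
$$
\phi=|g_t-h|+\kappa q_0,\quad\text{whose integral is}\quad R(t,h)=\|g_t-h\|+\kappa.
$$
The density $q_0$ need not resemble $p$.
At the point drawn we compute
$$
S=\frac{g_t-h}{\phi}\quad\text{and}\quad Y(h')=\frac{|h-h'|-|g_t-h'|}{\phi}
$$
for each competitor $h'$. Both lie in $[-1,1]$, the second by the triangle
inequality. For an exact draw,
\begin{align}\label{eq:means}
\e(S)=\frac{c_p(\mu_0-t)}{R(t,h)}\quad\text{and}\quad
\e(Y(h'))=\frac{\|h-h'\|-\|g_t-h'\|}{R(t,h)}.
\end{align}

\section{Construction and properties of $\hat\mu$}\label{sec:properties}

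Fix $L\ge1$ and suppose that
\begin{align}\label{eq:range}
|\ch|\le e^L,\qquad\e_p|f(\bsx)|\le e^L\qquad\text{and}\qquad|\log c_p|\le e^L.
\end{align}
These are mild conditions, because $L$ can be proportional to the number of draws.
In this section $\kappa=e^{-L}/12$, we fix a tolerance $0<\gamma\le1/100$, and all
draws are $\tau$-accurate with $\tau\le\gamma/4000$.

We say that a statement holds \emph{with high probability} if, given everything
done earlier, it fails with probability at most $C\delta$. The construction
uses a bounded number of these statements. We take $\delta$ to be a small
enough absolute multiple of $e^{-4L}$ that they hold together with probability at
least $1-e^{-4L}/16$. Then $\log(1/\delta)\le CL$.

A statistic in $[-1,1]$ has conditional mean within $2\tau$ of its mean under an exact draw.
By the Azuma--Hoeffding inequality, its average over $m$ draws is within $2\tau+u$
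of the exact mean, except with probability $2e^{-mu^2/2}$.
Thus $C\gamma^{-2}L$ draws estimate the exact means of $e^{O(L)}$ such statistics to within
$\gamma/1000$, simultaneously and with high probability. We call that many draws a \emph{batch}.

\subsection{Searching with noisy scores}

We use the following search twice. Its radius $r$ need not be known.

\begin{proposition}\label{prop:search}
Let $\Theta$ be a finite set with a known pseudometric $\dist$, and let
$\theta_*\in\Theta$ and $r\ge0$ be unknown. Suppose that for every positive probability
vector $w$ on $\Theta$ we can name a point $\theta(w)\in\Theta$, and use one draw to get
scores $G:\Theta\to[-1,1]$, such that conditionally on the past
\begin{align}\label{eq:advantage}
\e\Bigl(G(\theta_*)-\sum_\theta w(\theta)G(\theta)\Bigr)\ge\frac1{10}
\quad\text{whenever}\quad\dist(\theta(w),\theta_*)>r.
\end{align}
Then $C\log(|\Theta|/\delta)$ draws produce a list of at most $42$ points that, with
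probability at least $1-\delta$, includes a point within $5r$ of $\theta_*$.
\end{proposition}
\begin{proof}
Start with uniform weights $w_1$. In round $i=1,\dots,T$, name
$\theta_i=\theta(w_i)$, get scores $G_i$, and set $w_{i+1}\propto w_ie^{G_i/20}$.
Let $X_i=G_i(\theta_*)-\sum_\theta w_i(\theta)G_i(\theta)\in[-2,2]$.
Hoeffding's lemma gives
$\log\sum_\theta w_ie^{G_i/20}\le\sum_\theta w_iG_i/20+1/800$, and so
$$
0\ge\log w_{T+1}(\theta_*)\ge-\log|\Theta|+\frac1{20}\sum_{i=1}^TX_i-\frac T{800}.
$$
By the Azuma--Hoeffding inequality, with probability at least $1-\delta$,
$$
\sum_{i=1}^T\e(X_i\mid\text{past})\le20\log|\Theta|+\frac T{40}+\sqrt{8T\log(1/\delta)}\le\frac T{20}.
$$
The last step holds for a suitable $T\le C\log(|\Theta|/\delta)$, which we take to be a multiple of $42$.
Call round $i$ good if $\dist(\theta_i,\theta_*)\le r$. If there are $N$ good rounds, the
left side is at least $(T-N)/10-2N$. Hence $N\ge T/42$.

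For each $i$, let $N_i$ be a set of $T/42$ rounds whose named points are nearest
to $\theta_i$, and let $\ell_i$ be the largest of their distances from $\theta_i$.
Go through the rounds in increasing order of $\ell_i$. Put $\theta_i$ on the list if
$N_i$ is disjoint from $N_j$ for every round $j$ already listed.
At most $42$ rounds are listed.
A good round $i$ has $\ell_i\le2r$, and $N_i$ meets $N_j$ for some listed $j$ with
$\ell_j\le\ell_i$, possibly $j=i$. Then
$\dist(\theta_j,\theta_*)\le\ell_j+\ell_i+r\le5r$.
\end{proof}

Given positive weights on finitely many real numbers, let $t$ be a weighted median chosen from among
them. Its \emph{balanced sign} is $s(t')=\sign(t'-t)$ for $t'\ne t$, with
$s(t)\in[-1,1]$ chosen to give $s$ weighted mean zero. This is possible because the weights
on the two sides of a median differ by at most the weight on the median.

\begin{proposition}\label{prop:mass}
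Let $\phi$ be a function that we can draw from, and suppose that $Z=\int\phi\rd\bsx$ satisfies $|\log Z|\le2e^L$.
Then $C\gamma^{-2}L$ draws from functions $\phi+e^kq_0$ give an estimate with
$|\log(\hat Z/Z)|\le\gamma$, with high probability.
\end{proposition}
\begin{proof}
For a draw from $\phi+e^kq_0$, the statistic
$U_k=(\phi-e^kq_0)/(\phi+e^kq_0)\in[-1,1]$ has exact mean $\tanh((\log Z-k)/2)$.
Let $\Theta$ contain the integers of magnitude at most $2e^L+1$, and let $k_*$ be an
integer nearest to $\log Z$. Given $w$, name a weighted median $k$ and use the scores
$G(k')=U_ks(k')$. They have weighted mean zero. If $|k-k_*|>1$, then
$\e(G(k_*))\ge\tanh(3/4)-2\tau>1/10$.
Proposition~\ref{prop:search} with $r=1$ lists some $k$ with $|k-\log Z|\le11/2$.

Average $U_k$ over a batch for each listed $k$, and keep the $k$ with the smallest
$|\bar U_k|$. Then $\bar U_k$ and its exact mean both have magnitude at most
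$\tanh(11/4)+\gamma/500<\tanh3$. On that range the derivative of $2\tanh^{-1}$ is at most
$2\cosh^23<1000$. Therefore $\log\hat Z=k+2\tanh^{-1}\bar U_k$ is within $\gamma$ of $\log Z$.
In the exceptional case $|\bar U_k|=1$ we set $\hat Z=1$.
\end{proof}

The procedure begins by applying Proposition~\ref{prop:mass} to $\pu$ and dividing $\pu$ by the
result. From now on we may suppose that $e^{-\gamma}\le c_p\le e^\gamma$.

The remaining error in $c_p$ can be far larger than $\rho$, so we absorb it into the menu.
Let $\ch'$ contain all functions $ah$, where $h\in\ch\cup\{0\}$ has $\|h\|\le4e^L$ and
$a\in[0,2]$ is a multiple of $\kappa e^{-L}/4$. Then $\log|\ch'|\le CL$. Define $R_*$ and $h_*$ by
$$
R_*=\min_{h\in\ch'}R(\mu_0,h)=R(\mu_0,h_*).
$$
Because $\|g\|\le2e^L$, any $h$ with $\|h\|>4e^L$ is farther from $g$ than $0$ is.
Also $g_{\mu_0}=c_pg$, and some permitted $a$ is within $\kappa e^{-L}/4$ of $c_p$. It follows that
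\begin{align}\label{eq:rstar}
\kappa\le R_*\le e^\gamma\min(\rho,2e^L)+2\kappa.
\end{align}

\subsection{Getting within a constant factor}

The next step is the central one. It reaches a residual of order $R_*$, however small that is,
by searching for $t$ and $h$ together. An error in $t$ makes the scores for $h$ less reliable,
but it makes the sign $S$ more reliable. With the right weighting, the two effects cancel.

\begin{proposition}\label{prop:coarse}
With $C\gamma^{-2}L$ draws we can find $t_1\in\real$ and $h_1\in\ch'$ such that, with
high probability, $R(t_1,h_1)\le\min(1100R_*,11e^L)$.
\end{proposition}
\begin{proof}
Let $\Theta$ contain the pairs $(t,h)$ where $t\in[-e^L,e^L]$ is a multiple of $\kappa$ and
$h\in\ch'$. Use the distance $|t-t'|+\|h-h'\|$. Then $\log|\Theta|\le CL$.
Choose $\theta_*=(t_*,h_*)\in\Theta$ with $|t_*-\mu_0|\le\kappa$.

Given $w$, let $t$ be a weighted median of the first coordinate, with balanced sign $s$.
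For integrable $u$, put
$$
F(u)=\sum_{(t',h')\in\Theta}w(t',h')\|u-h'\|,
$$
and let $h$ minimize $F$ over $\ch'$. Name $(t,h)$, make a residual draw there, and use the scores
$$
G(t',h')=\bigl(Y(h')+3Ss(t')\bigr)/4\in[-1,1].
$$

Write $R=R(t,h)$, $\Delta=c_p|t-\mu_0|$ and $b=\|g_t-h_*\|$.
Equation~\eqref{eq:fieller} gives $b\le R_*+\Delta$.
The triangle inequality gives $\|h-h_*\|\ge R-\kappa-b$, and also
$F(g_t)\ge F(h_*)-b\ge F(h)-b$. For an exact draw, \eqref{eq:means} now yields
\begin{align}\label{eq:hpart}
\begin{split}
R\,\e\Bigl(Y(h_*)-\sum w(t',h')Y(h')\Bigr)&=\|h-h_*\|-b-F(h)+F(g_t)\\
&\ge R-\kappa-3b\ \ge\ R-3\Delta-4R_*.
\end{split}
\end{align}
If $|t-\mu_0|>\kappa$, then $s(t_*)=\sign(\mu_0-t)$. Otherwise $\Delta\le c_p\kappa$. In both cases
\begin{align}\label{eq:tpart}
R\,\e(Ss(t_*))=c_p(\mu_0-t)s(t_*)\ge\Delta-2c_p\kappa\ge\Delta-3R_*.
\end{align}
Add three times~\eqref{eq:tpart} to~\eqref{eq:hpart}, and recall that $s$ has weighted mean zero.
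The terms in $\Delta$ cancel. After allowing for the inexact draw, the expectation
in~\eqref{eq:advantage} is at least
$$
\frac14\Bigl(1-\frac{13R_*}R\Bigr)-4\tau.
$$
This exceeds $1/10$ when $R\ge26R_*$.

It remains to relate $R$ to distance. For any $(t,h)\in\Theta$ we have
$\Delta=|\int(g_t-h)\rd\bsx|\le R$. Hence $|t-t_*|\le2R+\kappa$ and
$\|h-h_*\|\le R-\kappa+b\le2R-\kappa+R_*$. Conversely,
$R\le R_*+c_p(|t-t_*|+\kappa)+\|h-h_*\|$. Thus
$$
\dist((t,h),\theta_*)\le4R+R_*\quad\text{and}\quad R\le2\,\dist((t,h),\theta_*)+3R_*.
$$
By the first inequality, \eqref{eq:advantage} holds with $r=105R_*$. By the second, the
list from Proposition~\ref{prop:search} includes a pair with $R\le1053R_*$.

Every pair in $\Theta$ has $\kappa\le R\le2c_pe^L+8e^L+\kappa\le11e^L$.
Use Proposition~\ref{prop:mass} to estimate $R$ for each listed pair, and keep the
pair with the smallest estimate. It has $R\le1053e^{2\gamma}R_*\le1100R_*$.
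\end{proof}

\subsection{Getting the best constant}

Residual draws at one pair measure the quality of every other menu item, with an
error proportional to the current residual.

\begin{proposition}\label{prop:refine}
Let $t_1\in\real$ and $h_1\in\ch'$ have $R_1=R(t_1,h_1)\le11e^L$.
With $C\gamma^{-2}L$ draws we can find $h_2\in\ch'$, a closed interval $I$ and a number $A$
such that, with high probability, $I$ contains $\mu_0$ and has length at most $9\gamma R_1$, and
$$
|A-R_*|\le14\gamma R_1\quad\text{and}\quad\sup_{t\in I}|A-R(t,h_2)|\le14\gamma R_1.
$$
\end{proposition}
\begin{proof}
Get $\hat R_1$ from Proposition~\ref{prop:mass}. Average $S$ over a batch of residual draws at
$(t_1,h_1)$ and set $t_2=t_1+\hat R_1\bar S$. Below, $\e$ refers to an exact draw.
By~\eqref{eq:means}, $\mu_0=t_1+R_1\e(S)/c_p$, and so
$$
|t_2-\mu_0|\le\hat R_1|\bar S-\e(S)|+|\hat R_1-R_1/c_p|\le(\gamma+e^{2\gamma}-1)\hat R_1\le4\gamma\hat R_1.
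$$
Take $I=[t_2-4\gamma\hat R_1,t_2+4\gamma\hat R_1]$.

Next, $R_2=R(t_2,h_1)\le R_1+c_p\hat R_1\le3R_1$. Because $\kappa\le R_2\le33e^L$,
Proposition~\ref{prop:mass} provides $\hat R_2$. Average each $Y(h)$ over one batch of
residual draws at $(t_2,h_1)$ and put
\begin{align}\label{eq:criterion}
\Gamma(h)=\kappa+\|h_1-h\|-\hat R_2\bar Y(h),\qquad h\in\ch'.
\end{align}
By~\eqref{eq:means}, $R(t_2,h)=\kappa+\|h_1-h\|-R_2\e(Y(h))$. Therefore
$$
|\Gamma(h)-R(t_2,h)|\le|\hat R_2-R_2|+\gamma R_2\le3\gamma R_2\le9\gamma R_1.
$$
For $t\in I$ we also have $|R(t,h)-R(t_2,h)|\le4\gamma c_p\hat R_1\le5\gamma R_1$. Hence
$|\Gamma(h)-R(t,h)|\le14\gamma R_1$ for all $t\in I$ and $h\in\ch'$.
Let $h_2$ minimize $\Gamma$ and let $A=\Gamma(h_2)$. Minimizing over $h$ at $t=\mu_0$ gives
the first bound. Taking $h=h_2$ gives the second.
\end{proof}

Proposition~\ref{prop:refine} is also a contraction, because
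$R(t_2,h_2)\le R_*+28\gamma R_1$. Starting at $(0,0)$ and repeating it $CL$ times, with $\delta$
reduced accordingly, reaches $R\le2R_*$. This simpler method only alternates between sampling
the residual and minimizing~\eqref{eq:criterion}. It uses order $L^2$ draws, where
Proposition~\ref{prop:coarse} uses order $L$.

\subsection{Mean squared error}

The last step solves the estimating equation by stochastic approximation. Pick $z_1\in I$.
For $i\ge1$, compute $S_i$ from a residual draw at $(z_i,h_2)$, and let $z_{i+1}$ be the
point of $I$ nearest to $z_i+AS_i/(i+1)$. After $n$ steps, $\hat\mu$ is the point of
$[-e^L,e^L]$ nearest to $z_{n+1}$.

\begin{proposition}\label{prop:root}
Fix $I$, $A$ and $h_2$. Suppose that $I$ contains $\mu_0$ and has length at most $A$, and that
$c_pA/R(t,h_2)\ge1-\eta$ for all $t\in I$, where $0<\eta\le1/6$. Then
$$
\e\bigl((z_{n+1}-\mu_0)^2\bigr)\le\frac{A^2}{(1-3\eta)n}+\frac{4\tau^2A^2}\eta.
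$$
\end{proposition}
\begin{proof}
Let $y_i=z_i-\mu_0$, $v_i=\e(y_i^2)$, $\beta=2-3\eta$ and $B=4\tau^2A^2/\eta$.
By~\eqref{eq:means},
$$
2Ay_i\e(S_i\mid\text{past})\le-2(1-\eta)y_i^2+4\tau A|y_i|\le-\beta y_i^2+B.
$$
Projection onto $I$ cannot increase the distance to $\mu_0$, and $S_i^2\le1$. Thus
$$
v_{i+1}\le\Bigl(1-\frac\beta{i+1}\Bigr)v_i+\frac B{i+1}+\frac{A^2}{(i+1)^2}.
$$
We claim that $v_i\le M/i+B$ for $M=A^2/(\beta-1)$. This holds at $i=1$.
If it holds at $i$, then because $1<\beta<2$,
$$
v_{i+1}\le\frac{M(i+1-\beta)+A^2}{i(i+1)}+B=\frac M{i+1}+B.
$$
The result follows by induction.
\end{proof}

These four steps combine to give the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds.
Let $0<\epsilon\le1$ and $L\ge1$, and let $\ch$ be any menu with $|\ch|\le e^L$.
There is a procedure, depending only on $\epsilon$, $L$ and $\ch$, that spends at most
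$C\epsilon^{-2}L$ draws on adaptation, and after any number $n\ge1$ of further draws has
\begin{align}\label{eq:main}
\rmse(\hat\mu)\le(1+\epsilon)\frac{\rho}{\sqrt n}+\frac{15\tau\rho}{\sqrt\epsilon}+e^{-L}.
\end{align}
This holds for every problem with $\e_p|f(\bsx)|\le e^L$ and $|\log c_p|\le e^L$, provided that the
draws are $\tau$-accurate with $\tau\le\epsilon/C$.
\end{theorem}
\begin{proof}
Choose $\gamma$ so that $14\times1100\,\gamma=\epsilon/100$. Rescale $\pu$, and then apply
Propositions~\ref{prop:coarse} and~\ref{prop:refine}. This takes $C\epsilon^{-2}L$ draws.
Condition on an outcome in which all of these steps succeed.
Then $|A-R_*|\le\epsilon R_*/100$, the length of $I$ is at most $R_*/100\le A$, and
$R(t,h_2)\le(1+\epsilon/99)A$ on $I$. Since $c_p\ge1-\gamma$,
Proposition~\ref{prop:root} applies with $\eta=\epsilon/50$.
By~\eqref{eq:rstar}, $A\le(1+\epsilon/100)e^\gamma(\rho+2\kappa)$.
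The conditional root mean squared error is therefore at most
$$
\Bigl(\frac{1+\epsilon}{\sqrt n}+\frac{15\tau}{\sqrt\epsilon}\Bigr)(\rho+2\kappa).
$$
The first factor is at most $3$, so $\kappa$ contributes at most $6\kappa=e^{-L}/2$.

Adaptation fails with probability at most $e^{-4L}/16$, and $|\hat\mu-\mu_0|\le2e^L$ always holds.
Failure therefore adds at most $2e^L\times e^{-2L}/4=e^{-L}/2$ to the root mean squared error.
\end{proof}

The inaccuracy $\tau$ enters~\eqref{eq:main} only through $\tau\rho$.
If the menu contains a zero variance solution, then samplers of one fixed accuracy give arbitrarily
accurate estimates, using a number of draws logarithmic in the precision.

\subsection{Infinite menus}

For any menu $\cg$, let $r_L(\cg)$ be the infimum of those $r$ for which some menu of at most
$e^L$ functions comes within distance $r$ of every member of $\cg$.

\begin{corollary}\label{cor:entropy}
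Let $0<\epsilon\le1$ and suppose that $L=\epsilon^3n/C\ge1$, for a suitable absolute constant $C$.
For every menu $\cg$ there is a procedure using at most $n$ exact draws in total, with
$$
\rmse(\hat\mu)\le(1+\epsilon)\frac{\rho(\cg)+r_L(\cg)}{\sqrt n}+2e^{-L}
$$
for every problem with $\e_p|f(\bsx)|\le e^L$ and $|\log c_p|\le e^L$.
\end{corollary}
\begin{proof}
Choose $\ch$ with $|\ch|\le e^L$ that comes within $r_L(\cg)+e^{-L}/2$ of every member of $\cg$.
Apply Theorem~\ref{thm:main} with $\epsilon/4$. For large enough $C$, adaptation takes at most
$\epsilon n/4$ draws. Finally, $(1+\epsilon/4)(1-\epsilon/4)^{-1/2}\le1+\epsilon$.
\end{proof}

Call $\cg=\{h_\theta\mid\theta\in[0,1]^D\}$ a $\Lambda$-Lipschitz menu if
$\|h_\theta-h_{\theta'}\|\le\Lambda\max_j|\theta_j-\theta_j'|$.
Scaled differences of Gaussian mixtures are an example, when their parameters are bounded and their
covariances are bounded away from singularity. The parameters need not be identifiable.
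A grid with $\lfloor e^{L/D}\rfloor$ points per axis shows that $r_L(\cg)\le\Lambda e^{-L/D}$. Hence
\begin{align}\label{eq:parametric}
\rmse(\hat\mu)\le(1+\epsilon)\frac{\rho(\cg)}{\sqrt n}+2(\Lambda+1)\exp\Bigl(-\frac{\epsilon^3n}{CD}\Bigr),
\end{align}
which is the precise form of~\eqref{eq:headline}.
If instead $g\in\cg$ and $r_L(\cg)=O(L^{-\alpha})$, as for the usual smoothness classes, then the error
is $O(n^{-1/2-\alpha})$. In both cases the menu only has to approximate $(f-\mu_0)p$.
As in EE-SNIS, it does not have to supply an approximation to $p$.

\begin{corollary}\label{cor:universal}
For each $d$ there is one sequence of procedures, the $n$th using at most $n$ exact draws, such that
$n\,\e((\hat\mu-\mu_0)^2)\to0$ for every problem on $\real^d$.
\end{corollary}
\begin{proof}
Fix a sequence that is dense among the functions in $L^1(\real^d)$ with integral zero, and let
$\cg_n$ contain its first $n$ members. Then $\rho(\cg_n)\to0$ for every problem.
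Apply Corollary~\ref{cor:entropy} with $\epsilon=1$. For large $n$, the conditions on the
problem hold and $r_L(\cg_n)=0$. Then
$\sqrt n\,\rmse(\hat\mu)\le2\rho(\cg_n)+2\sqrt ne^{-n/C}\to0$.
\end{proof}

Corollary~\ref{cor:universal} includes integrands that have infinite variance under $p$.

\section{Lower bounds}\label{sec:lower}

The procedures in this section may be randomized and fully adaptive, and their draws are exact.

\subsection{Arbitrary draws}

We follow the practice, going back to \cite{bakh:1959}, of hiding random bits in the integrand.
The new difficulty is that one draw can depend on all of the bits at once. The next result limits
what it can reveal.

\begin{proposition}\label{prop:simulate}
Fix $\pu=p$, a function $f_0$, a partition $B_1,\dots,B_M$ of $\real^d$, and functions $u_k$ that
vanish outside $B_k$. Let $f=f_0+\sum_k\xi_ku_k$ for independent bits with
$\Pr(\xi_k=1)=\alpha_k\le1/2$. Any procedure using at most $n$ draws can be simulated by inspecting
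bits one at a time, under a randomized rule that does not depend on the $\alpha_k$.
The set $\ck$ of inspected bits satisfies $\e(\sum_{k\in\ck}\alpha_k)\le n$.
\end{proposition}
\begin{proof}
Given a request $\Phi$, define
$$
W_{ky}=\int_{B_k}\Phi\bigl(\bsx,p(\bsx),f_0(\bsx)+yu_k(\bsx)\bigr)\rd\bsx,\qquad y\in\{0,1\}.
$$
Give each pair $(k,y)$ with $W_{ky}>0$ an independent exponential time with rate $W_{ky}$.
That time is zero if $W_{ky}=\infty$. Visit the pairs in time order, inspecting $\xi_k$ if it is
not yet known, and stop at the first pair with $\xi_k=y$.
Report failure if there is no such pair or if its $W_{ky}$ is infinite.
Otherwise return a point of $B_k$ with density proportional to the integrand of $W_{ky}$.

Given the bits, failure occurs exactly when $\sum_kW_{k\xi_k}$ is zero or infinite.
In all other cases $k$ is chosen with probability proportional to $W_{k\xi_k}$.
So the simulation is exact.
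Whenever a new bit $\xi_k$ is inspected, it equals the current $y$ with conditional probability at
least $\alpha_k$. Each such match ends a draw, so there are at most $n$ matches.
Taking expectations completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
The following bounds hold for every procedure that uses at most $n\ge1$ draws.
\begin{enumerate}
\item[(a)] Let $p$ be any positive density, let $h$ be any integrable function with integral zero,
and let $r>0$. Over problems with $\pu=p$, $\|g-h\|\le r$ and $\e_p|f(\bsx)|\le\|h\|+r$,
the supremum of the mean squared error is at least $(1-Cn^{-1/3})r^2/n$.
\item[(b)] For every $M\ge4n$, there is a menu of at most $2^M$ functions, depending only on $M$, for which
the mean squared error is at least $1/(8M)$ on some problem with $\rho=0$.
\item[(c)] For every $D\ge1$, there is a $6$-Lipschitz menu with $D$ parameters, depending only on $D$,
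for which the mean squared error is at least $9^{-1-4n/D}/(2D)$ on some problem with $\rho=0$.
\end{enumerate}
In (b) and (c), $\pu$ is the uniform density on $[0,1]$ and $0\le f\le1$.
\end{theorem}
\begin{proof}
For (a), we may suppose that $n\ge8$. Put $a=n^{-1/3}$, $\lambda=a/2$ and $r'=r/(1+3a)$.
For even $M$, take a partition into sets $B_k$ of probability $1/M$ under $p$. Let
$$
f_0=\frac hp,\qquad u_k=(-1)^k\frac{r'}\lambda1_{B_k}\qquad\text{and}\qquad
\alpha_k=\lambda\bigl(1+(-1)^k\theta\bigr),
$$
where $\theta$ has prior density $a^{-1}\cos^2(\pi\theta/(2a))$ on $[-a,a]$.
Then $(1-a)\lambda\le\alpha_k\le a\le1/2$.

Let the data be the inspected bits and all of the auxiliary randomness in
Proposition~\ref{prop:simulate}. The likelihood is
$\prod_{k\in\ck}\alpha_k^{\xi_k}(1-\alpha_k)^{1-\xi_k}$. Its score is a sum of at most $M$ martingale
differences, so the Fisher information for $\theta$ is
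$$
\e\Bigl(\sum_{k\in\ck}\frac{\lambda^2}{\alpha_k(1-\alpha_k)}\Bigr)
\le\frac1{(1-a)^3}\e\Bigl(\sum_{k\in\ck}\alpha_k\Bigr)\le\frac n{(1-a)^3}.
$$
The prior vanishes at its endpoints and has Fisher information $\pi^2/a^2=\pi^2an$.
By the van Trees inequality \citep{gill:levi:1995}, the Bayes mean squared error of any estimate of
$\theta$ is at least the reciprocal of the sum of the prior information and the average
information in the data. Here that is at least $(1-Ca)/n$.

Let $V=r'\sum_k\xi_k/(\lambda M)$. Then $\|g-h\|\le V+|\mu_0|$ and $\e_p|f(\bsx)|\le\|h\|+V$.
As $M\to\infty$, both $V-r'$ and $\mu_0-r'\theta$ tend to zero in mean square.
The event $E=\{V+|\mu_0|\le r\}$ therefore has probability tending to one, and on $E$ the problem
is in the stated class. Let $\tilde\mu$ be the point of $[-r,r]$ nearest to $\hat\mu$. On $E$ it is
at least as accurate as $\hat\mu$. Because $\tilde\mu$ is bounded, the supremum in (a) is at least
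$$
\e\bigl((\tilde\mu-\mu_0)^21_E\bigr)=\e\bigl((\tilde\mu-r'\theta)^2\bigr)+o(1)\ge(1-Ca)\frac{r'^2}n+o(1).
$$
Letting $M\to\infty$ proves (a).

For (b) and (c), take $f_0=0$ and fair bits, and let the $u_k$ be indicators of $M\ge4n$ disjoint
intervals in $[0,1]$, each of length at least $\nu$. Then $\e|\ck|\le2n\le M/2$. Given the data, the
uninspected bits are still independent and fair. The expected posterior variance of $\mu_0$ is
therefore at least $M\nu^2/8$, and so is the mean squared error for some value of the bits.
For (b), use $\nu=1/M$ and let the menu contain the function $g$ of each of the $2^M$ problems.

For (c), associate with each point $v=\sum_{k\ge1}2\xi_k3^{-k}$ of the Cantor set the function
$\psi_v=\sum_k\xi_k1_{(3^{-k},3^{1-k}]}$. If the digits of $v$ and $v'$ first differ at position $k$,
then $|v-v'|\ge3^{-k}$ and $\|\psi_v-\psi_{v'}\|\le3^{1-k}$. Linear interpolation across the gaps
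extends $v\mapsto\psi_v$ to a $3$-Lipschitz map on $[0,1]$.
Define $f_\theta((j-1+x)/D)=\psi_{\theta_j}(x)$ for $0<x\le1$ and $1\le j\le D$.
The functions $h_\theta=(f_\theta-\e_p(f_\theta))p$ form a $6$-Lipschitz menu.
Randomize the first $K=\lceil4n/D\rceil$ digits of each $\theta_j$ and set the rest to zero.
Then $M=DK$ and $\nu=2\cdot3^{-K}/D$, so that $M\nu^2/8\ge9^{-K}/(2D)$.
\end{proof}

Part (a) and Corollary~\ref{cor:entropy} determine the minimax constant.
Take any totally bounded menu, and consider the problems with $\rho\le r$ that satisfy a large enough fixed
bound on $\e_p|f(\bsx)|$ and $|\log c_p|$. Then $n$ times the minimax mean squared error converges to $r^2$.
For $\ch=\{0\}$ this shows that Hesterberg's floor is a worst case limit for all procedures,
and not just for SNIS.
Part (b) shows that the cost $\log|\ch|$ in Theorem~\ref{thm:main} has the right order.
Part (c) does the same for the exponent $n/D$ in~\eqref{eq:parametric}.

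\subsection{Customary draws}

Call a draw \emph{customary} if $\phi(\bsx)=\omega(\bsx,f(\bsx))\pu(\bsx)^\beta$, where $\omega\ge0$ and
$\beta\in[0,1]$ may depend on the past and $0^0=1$. This covers every normalized proposal
density, however it was adapted. It covers $p$ and its tempered versions. It also covers the optimal SNIS
density $|f-t|\pu$ and the zero variance densities $(f-t)_\pm\pu$, at any trial value $t$.

\begin{theorem}\label{thm:customary}
There is a Lipschitz menu with two parameters for which every procedure using at most $n\ge1$ customary draws has
$\rmse(\hat\mu)\ge1/(15n)$ on some problem with $\rho=0$, $|f|\le1$ and $1\le c_p\le2$.
\end{theorem}
\begin{proof}
Let $f(x)=\sign(x-1/2)$ and $\pu=1_{[0,1]}+1_{[\theta_1,\theta_2)}$ for $\theta\in[0,1]^2$, where the
second interval is empty if $\theta_2\le\theta_1$. Let $h_\theta$ be the function $g$ of this problem.
It is Lipschitz in $\theta$, because $\pu$ is, $f$ is bounded and $c_p\ge1$.

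The null problem has an empty interval and $\mu_0=0$. For $1\le k\le4n$, problem $k$ has the interval
$B_k=[(k-1)/(4n),k/(4n))$ and $|\mu_0|=1/(4n+1)$.
A customary request fails under problem $k$ exactly when it fails under the null problem.
Otherwise, let $Q$ be its null distribution. Outside $B_k$, its distribution under problem $k$ is at
least $Q/(1+Q(B_k))$, and the observed function values are the same in both problems.
The two observations can thus be coupled to agree with probability at least
$(1-Q(B_k))/(1+Q(B_k))\ge1-2Q(B_k)$.

Couple the two runs in this way until they first differ. The probability that they ever differ
is at most $2\e(\sum_iQ_i(B_k))$, computed under the null problem. The sum of these bounds over
$k$ is at most $2n$. Hence for some $k$ the runs agree with probability at least $1/2$.
When they agree, their two squared errors sum to at least $(4n+1)^{-2}/2$.
One of the two mean squared errors is then at least $(4n+1)^{-2}/8\ge(15n)^{-2}$.
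\end{proof}

On this same menu, residual draws give error $O(e^{-cn})$ by~\eqref{eq:parametric}.
The theorem also shows that residual draws cannot always be produced cheaply from customary ones.

\section{Other approaches to zero variance}\label{sec:references}

The estimating equation, and the use of two normalized densities to approximate it, come from
\cite{owen:2025}. Using normalized proposals as control variates is due to \cite{owen:zhou:2000}.
Equation~\eqref{eq:benchmark} shows that EE-SNIS and its predecessors all amount to choosing some $h$.
With residual draws there is no need to decide among these strategies, because combining three
menus adds at most $\log3$ to $L$. Table~\ref{tab:compare} summarizes the comparison.
It is a comparison per draw, and it does not cover coupled samples.

\begin{table}
\centering\small
\begin{tabular}{lll}
\toprule
Method & Draws from & Error after $n$ draws\\
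\midrule
Optimal SNIS, SARIS & $|f-t|\pu$ & $\|g\|/\sqrt n$, asymptotically\\
EE-SNIS, TABI & given $q_j$ & at least $\rho/\sqrt n$, asymptotically\\
Any customary method & $\omega\pu^\beta$ & can be $1/(15n)$ or more when $\rho=0$\\
Residual draws & $|(f-t)\pu-h|$ & at most $(1+\epsilon)\rho/\sqrt n+O(e^{-cn/D})$\\
\bottomrule
\end{tabular}
\caption{\label{tab:compare}
What each method samples, and its error for a Lipschitz menu with $D$ parameters.
The last row omits the terms involving $q_0$ and the initial rescaling of $\pu$.}
\end{table}

The closest earlier algorithm is SARIS, due to \cite{gued:etal:2024}. It estimates a ratio of
normalizing constants by stochastic approximation, drawing from the optimal density of
\cite{chen:shao:1997} at the current estimate. They prove a central limit theorem.
Our last step is their recursion with $h_2$ subtracted from the estimating function.
\cite{bran:elvi:2025} target $|f-t|\pu$ by Markov chain sampling for general SNIS problems.
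Both methods correspond to $\ch=\{0\}$, and so they remain subject to the floor $\|g\|^2$.

\cite{dely:port:2018} give conditions under which adaptive importance sampling has the same limit
distribution as an oracle. \cite{hend:pasu:2026} alternate between fitting linear control variates
and updating a sampling distribution based on their residual. They prove convergence to a regularized optimum.
Exponential convergence from repeated correction goes back to \cite{halt:1962} for linear systems.
\cite{koll:etal:1999} and \cite{bagg:etal:2000} prove it for adaptive importance sampling of
Markov chains, given a correct linear model for the solution.
We know of no earlier bound like~\eqref{eq:main} for an arbitrary, misspecified family.

The search adapts ideas from learning theory. A residual draw is a real-valued analogue of a
random counterexample. \cite{angl:dohr:2017} identify a member of a finite binary class from
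logarithmically many random counterexamples, and \cite{gluc:urba:2021} obtain exponential savings for
binary classes of finite VC dimension. Both assume that the truth is in the class.
The weight update is that of \cite{freu:scha:1997}. Querying a weighted median under noise is due
to \cite{hors:1963} on the line, and \cite{emam:kemp:2017} do so on graphs.

Selecting a density in $L^1$ from $n$ ordinary samples gives three times the best error, plus a term of order
$\sqrt{\log|\ch|/n}$ \citep{yatr:1985}. \cite{zou:2026} attains that bound quickly, using
multiplicative weights and the same balanced signs that we use. An additive term of that size would swamp $\rho$ near
a zero variance solution. Propositions~\ref{prop:coarse} and~\ref{prop:refine} make it exponentially small.
They do so even though the function being approximated depends on the unknown $\mu_0$.

\section{Conclusions}\label{sec:conclusions}

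Measured in draws, the cost of adaptation is a small obstacle to zero variance self-normalized sampling.
It is additive, and it is logarithmic in the size of the menu and in the precision.
After it is paid, the error is governed by the $L^1$ distance from $(f-\mu_0)p$ to the menu, with the best
possible constant. For general menus this cannot be achieved by sampling proposals or
reweighted targets. It can be achieved by sampling the error in the current approximation.

Two computational questions remain. As written, the procedure uses a table of distances between menu
items and an amount of arithmetic that is polynomial in $e^L$. Its absolute constants have not been
optimized. Repeated minimization of~\eqref{eq:criterion} looks like the better starting point for
an implementation. The other question is to find out which targets and menus have residuals
that can be sampled quickly.

\end{document}
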